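# When Momentum Is Not Batch Size: Scaling Laws for LMO Optimizers under State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling laws derived from convergence bounds treat momentum and batch size as substitutes for normalized SGD, signSGD and Muon. We ask whether the optimizers themselves do so. They do not, even for Gaussian noise, once its covariance depends on the parameters. Without momentum, every method based on a Linear Minimization Oracle (LMO) converges at batch size one. With any fixed positive momentum, every such method has a noise floor and can diverge on a smooth convex function. For signSGD we determine how this cost depends on the regularity of the noise, up to a logarithmic factor. If the noise is $1/2$-Hölder in mean square, momentum slows the tuned rate from $T^{-1/4}$ to $T^{-1/6}$ in the token budget $T$. The faster rate returns only when the effective batch size reaches $T^{1/3}$.

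## 1 Introduction

A training run can reduce gradient noise by averaging over a larger batch or over a longer past. Hardware often fixes the batch size, so it matters how well the second kind of averaging replaces the first.

Shulgin et al. [1] address this by minimizing a convergence bound of Kovalev [2]. Write $b$ for the batch size and $\beta=1-\alpha$ for the momentum. After the learning rate is tuned, the leading terms of their proxy depend on $(b,\alpha)$ only through the *effective batch size* $n=b/\alpha$, up to bounded factors. They conclude that a continuum of batch and momentum schedules is near-optimal.

The two averages differ in one respect that the proxy cannot see. A batch is evaluated at one point, whereas momentum averages over points that were selected by the earlier noise. We therefore ask: *can an LMO method get a worse scaling law by averaging over time instead of over a batch?* We study this under symmetric noise, where a mini-batch introduces no bias, so that any bias must come from momentum.

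**(i)** Momentum creates a noise floor. Under Gaussian noise the floor is zero at $\beta=0$, and of order $b^{-1/2}$ at each fixed $\beta\in(0,1)$, for every norm. For signSGD and Muon it is of order $\sqrt{\alpha/b}$, uniformly as $\beta\to1$.

**(ii)** Continuity of the noise turns the floor into a slower rate. If the noise is $h$-Hölder in mean square, tuned signSGD at fixed batch size and fixed positive momentum has rate $T^{-h/(2+2h)}$, up to a logarithm. For every $h<1$ this is polynomially worse than using no momentum.

**(iii)** The rate is not monotone in momentum. The exponent $1/4$ returns exactly when $n$ reaches $T^{(1-h)/(2-h)}$. Below this threshold the square-root learning-rate rule is no longer optimal.

**A note on worst-case analysis.** Like the bound behind [1], our results concern the worst problem in a class for given hyperparameters. The hard problems depend on those hyperparameters.

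## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$. Its gradient is $L$-Lipschitz from a norm $\|\cdot\|$ to the dual norm $\|\cdot\|_\star$, and $f(x^0)-\inf f\le\Delta_0$.

**Optimizers.** Let $J(m)$ be a measurable choice of maximizer of $\langle m,\cdot\rangle$ over the unit ball, with $J(0)=0$. The LMO method is
$$m^{k+1}=\beta m^k+\alpha g_b^k,\qquad x^{k+1}=x^k-\eta J(m^{k+1}),\qquad m^0=g_b^0 .$$
The Euclidean, $\ell_\infty$ and spectral norms give normalized SGD, signSGD and Muon. For $K$ steps we write
$$T=bK,\qquad n=b/\alpha,\qquad \lambda=\eta/\alpha .$$
Thus $\lambda$ is the distance that the iterate can travel during the memory of the momentum buffer.

**Noise model.** The estimate $g_b^k$ averages $\nabla f(x^k)+\xi(x^k,\zeta)$ over $b$ fresh independent samples $\zeta$. We assume:

- **(N1)** Each coordinate of $\xi(x,\zeta)$ is symmetric and unimodal about zero, and $\mathbb E\|\xi(x,\zeta)\|_2^2\le\sigma^2$.
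- **(N2)** For some $h\in[0,1]$, $\ \mathbb E\|\xi(x,\zeta)-\xi(y,\zeta)\|_2^2\le H^2\|x-y\|^{2h}$.

We call the noise *Gaussian* if $\xi(x,\zeta)=A(x)\zeta$ with $\zeta$ standard normal.

Condition (N1) is the usual setting for small-batch signSGD [3, 4]. Condition (N2) is vacuous for $h=0$ and $H=2\sigma$. It holds with $h=1$ if every sample loss is smooth with a common constant. The exponent $h=1/2$ is typical of losses with kinks. In absolute-loss regression, for example, a sample gradient jumps between $x$ and $y$ with probability of order $\|x-y\|$, although the population loss can be smooth.

**Worst-case risk.** Let $\mathcal R(\eta,\alpha,b,K)$ be the supremum of $\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|_\star$ over these problems. Fix an arbitrary $\beta_0\in(0,1)$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\beta_0$, on the normed space, and on $L,\Delta_0,\sigma,H>0$. They never depend on $\eta,\alpha,b,K$.

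**Convergence bounds.** For unbiased noise of bounded variance, [2, Theorem 2], in the form used in [1], gives
$$\mathcal R\lesssim \frac1{\eta K}+\frac1{\alpha\sqrt b\,K}+\sqrt{\frac\alpha b}+\frac\eta\alpha. \tag{1}$$

## 3 Scaling Laws under Symmetric Noise

All proofs are in Appendix A.

### 3.1 The cost of momentum

We first assume no continuity of the noise.

**Theorem 1 (Momentum creates a noise floor).** *Take $h=0$, restrict the class to Gaussian noise, and let $\mathcal F(\alpha,b)=\inf_{\eta,K}\mathcal R$.*

1. *(No momentum.) For every norm and batch size, $\mathcal F(1,b)=0$.*
2. *(Every norm.) If $\beta\ge\beta_0$, then $\alpha/\sqrt b\lesssim\mathcal F\lesssim\sqrt{\alpha/b}$. For each $\eta\le1$ there is a convex problem on which $f(x^k)\to\infty$ almost surely.*
3. *(SignSGD and Muon.) If $\beta\ge\beta_0$, then $\mathcal F\asymp\sqrt{\alpha/b}$ for signSGD with $d\ge4$, and for Muon on matrices of size at least $4\times4$.*

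The noise in the buffer always has mean zero, but an LMO responds to something closer to its median. Suppose that a favorable fluctuation carries the iterate to a noisy region, where it is overwritten, while an unfavorable one carries it to a quiet region, where it survives. The buffer then points uphill most of the time, and normalization turns this into full-size steps.

The next result measures this effect when the noise varies continuously.

**Theorem 2 (SignSGD with Hölder noise).** *Consider signSGD under (N1) and (N2).*

1. *(Upper bound.) For every integer $\ell$ with $1/\alpha\le\ell\le K$,*
$$\mathcal R\lesssim R+\frac{\sqrt R}{n^{1/4}},\qquad R=\frac1{\eta K}+\eta\ell+\beta^\ell+\frac{(\eta\ell)^h}{\sqrt n}. \tag{2}$$
*If $\beta=0$ and $\ell=1$, the last term of $R$ can be omitted.*
2. *(Lower bound.) Let $d\ge4$ and $\beta\ge\beta_0$. For all $\eta$ and $K$,*
$$\mathcal R\gtrsim \frac{\min\{1,\lambda^{h/2}\}}{\sqrt n}. \tag{3}$$
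*If $\lambda\le1$, then also*
$$\mathcal R\gtrsim\min\{1,(\eta K\sqrt n)^{-1/2}\}. \tag{4}$$
*Both lower bounds use convex objectives and Gaussian noise. They also hold for Muon on matrices of size at least $4\times4$.*

### 3.2 Optimal asymptotics

For $\beta=0$ and $\eta=K^{-1/2}$, bound (2) gives $O(T^{-1/4})$ for every $b\le\sqrt T$, with no regularity of the noise. This recovers the known rate of [3]. With momentum the law is different.

**Theorem 3 (Tuned learning rate under a token budget).** *Consider signSGD with $d\ge4$, $\beta\ge\beta_0$ and $n\le\sqrt T$. Put*
$$\varepsilon_h=\big(n^{2-h}\,T^{2h}\big)^{-1/(4+4h)} .$$
*For large $T$,*
$$\varepsilon_h\ \lesssim\ \inf_\eta\mathcal R\ \lesssim\ \max\{\varepsilon_h,\,T^{-1/4}\}\,\log T .$$
*In particular, the tuned risk is $\varepsilon_h$ up to a logarithm whenever $n\le T^{(1-h)/(2-h)}$. In this range, if $h>0$, every learning rate that attains the upper bound satisfies, up to logarithmic factors,*
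$$\eta\asymp\alpha\,\big(n^{3/2}/T\big)^{1/(1+h)} .$$

**Corollary 1 (A threshold for the effective batch size).** *In the setting of Theorem 3, let $n\asymp T^\phi$ with $0\le\phi\le1/2$. The rate $T^{-1/4}$ is attainable up to logarithms if and only if $\phi\ge(1-h)/(2-h)$.*

## 4 Discussion and Connections with the Literature

The table summarizes the laws for signSGD, omitting logarithms.

| Momentum | Noise | Tuned rate at fixed $b,\alpha$ | Learning rate | $b/\alpha$ needed for $T^{-1/4}$ |
|---|---|---|---|---|
| $\beta=0$ | any $h$ | $O(T^{-1/4})$ | $T^{-1/2}$ | $1$ |
| $\beta\ge\beta_0$ | $h=1$ | $T^{-1/4}$ | $T^{-1/2}$ | $O(1)$ |
| $\beta\ge\beta_0$ | $h=1/2$ | $T^{-1/6}$ | $T^{-2/3}$ | $T^{1/3}$ |
| $\beta\ge\beta_0$ | $h=0$ | no convergence | none | $T^{1/2}$ |

**Momentum scaling with batch size.** The pairs $(b,\beta)=(10,0)$ and $(1,0.9)$ have the same effective batch size. For every $h<1$ they have different worst-case exponents. The rule $\alpha\propto b$ of [1] therefore preserves the law of Theorem 3 while $\beta$ stays away from zero, but not at the endpoint $\beta=0$. The optimal schedules of [1] have $n\asymp\sqrt T$ and are safe for every $h$.

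**Scaling the learning rate.** At $h=1/2$ and below the threshold, Theorem 3 gives $\eta\asymp bT^{-2/3}$. This is linear in the batch size and independent of momentum. By (3), the rule $\eta\propto\sqrt{\alpha b/T}$ of [1] does no better than $T^{-1/8}$ there at fixed $b,\alpha$.

**Benefits of momentum.** Cutkosky and Mehta [5] showed that a long memory removes the large-batch requirement of normalized SGD. The small-batch guarantees under (N1) in [3, 4] concern signSGD without momentum. Theorem 1 shows that they cannot be extended to any fixed positive momentum. Xie [6] studies Muon's buffer under isotropic Gaussian noise. Dereich and Jentzen [7] analyze Adam under a Lipschitz condition on the noise, which corresponds to $h=1$. Our upper bound uses the standard device of freezing the parameter, as they do.

**Earlier counterexamples.** The stochastic counterexamples in [8, 9, 10] use asymmetric noise, and the counterexample for Muon in [11] uses a nonsmooth loss. Tao et al. [12] prove complexity lower bounds for signSGD with momentum and lift them to Muon, and we use the same diagonal lifting as [13]. To our knowledge, no earlier result shows that momentum alone destroys convergence, or worsens the exponent, for smooth objectives with Gaussian noise. Transport caused by state-dependent noise is familiar in physics as a ratchet effect [14, 15], and this idea motivates our constructions.

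**The order of operations.** The cost disappears if the average is taken after the LMO. Let $w^0=0$, $w^{k+1}=\beta w^k+\alpha J(g_b^k)$ and $x^{k+1}=x^k-\eta w^{k+1}$. The usual auxiliary iterate $z^k=x^k-\beta\lambda w^k$ satisfies $z^{k+1}=z^k-\eta J(g_b^k)$ and $\|z^k-x^k\|\le\lambda$. The momentum-free proof then applies with an additional $L\lambda$ in $R$. For the sign map it gives $O(T^{-1/4})$ at every fixed $b,\alpha$.

## 5 Conclusion

Averaging over time has a cost that averaging over a batch does not have. Under symmetric noise, this cost is governed by how much the noise changes over the distance $\eta/\alpha$. It can turn convergence into divergence, and it changes the scaling of both the learning rate and the required effective batch size.

**Limitations and future work.** For general norms, the lower bound in Theorem 1 is sharp in $b$ but leaves a factor $\sqrt\alpha$ open. Theorem 3 concerns signSGD, and above its threshold we prove only that $T^{-1/4}$ is attainable. We use constant learning rates, exact LMOs and the gradient-oracle model of [1], in which the noise need not come from a sample loss. The constants in our lower bounds are small, and we have not measured the effect in network training.

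## Appendix A. Proofs

### A.1 Upper bounds

Write $N=\|\cdot\|_\star$, and let $\bar\xi^i(x)$ be the average of $\xi(x,\cdot)$ over batch $i$. In the analysis we let the method run beyond step $K$. Fix $j\ge1$ and put $k=j+\ell-1$ and $y=x^j$. Define the frozen noise
$$S_j=\alpha\sum_{i=0}^{\ell-1}\beta^i\bar\xi^{k-i}(y).$$
Its samples are independent of $y$, and $\mathbb E[\|S_j\|_2^2\mid y]\le\sigma^2/n$. The error $E_j=m^{k+1}-\nabla f(y)-S_j$ equals
$$\beta^\ell\big(m^j-\nabla f(y)\big)+\alpha\sum_{i<\ell}\beta^i\big(\nabla f(x^{k-i})-\nabla f(y)\big)+\alpha\sum_{i<\ell}\beta^i\big(\bar\xi^{k-i}(x^{k-i})-\bar\xi^{k-i}(y)\big).$$

The buffer $m^j$ is a convex combination of past estimates whose mean age is at most $1/\alpha$. Hence $\mathbb EN(m^j-\nabla f(y))\le C\sigma+L\eta/\alpha$. The second term has norm at most $L\eta\ell$. The third is a martingale sum, and by (N2) its second moment is at most $H^2(\eta\ell)^{2h}/n$. Thus $\mathbb EN(E_j)\lesssim R$. If $\beta=0$ and $\ell=1$, then $E_j=0$.

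For all vectors $\mu,m$ we have $\langle\mu,J(m)\rangle\ge N(m)-N(m-\mu)$. Together with smoothness, this gives
$$\frac{f(x^k)-f(x^{k+1})}\eta\ \ge\ N(\nabla f(y)+S_j)-N(S_j)-2N(E_j)-2L\eta\ell .$$
Since $N(\nabla f(x^0))\le\sqrt{2L\Delta_0}$, we have $f(x^\ell)-\inf f\le2\Delta_0+L\eta^2\ell^2$. Summing over $j$ and using $\ell\le K$ yields
$$\frac1K\sum_{j=1}^K\mathbb E\big[N(\nabla f(x^j)+S_j)-N(S_j)\big]\lesssim R. \tag{5}$$

**Proof of Theorem 2(1).** Sums of independent symmetric unimodal variables are symmetric unimodal (Wintner's theorem). So, given $y$, each coordinate $X$ of $S_j$ is symmetric unimodal with variance at most $s^2=\sigma^2/n$. The function $t\mapsto\mathbb P(|X|<t)$ is concave on $(0,\infty)$ and is at least $3/4$ at $2s$. For real $\mu$ it follows that
$$\mathbb E|\mu+X|-\mathbb E|X|=\int_0^{|\mu|}\mathbb P(|X|<t)\,dt\ \gtrsim\ \omega(|\mu|),\qquad \omega(t)=\frac{t^2}{t+s}.$$
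Sum over coordinates and insert this in (5). Since $\omega$ is convex, the average $\bar t$ of $\mathbb E\|\nabla f(x^j)\|_1$ satisfies $\omega(\bar t)\lesssim R$. Hence $\bar t\lesssim R+\sqrt{sR}$. ∎

**Proof of Theorem 1(1).** Take $\ell=1$ and $\eta=K^{-1/2}$, so that $R\to0$. Let $S$ be a centered Gaussian vector with $\mathbb E\|S\|_2^2\le\sigma^2$, and let $t=N(\mu)$. The quantity $N(S+\mu)+N(S-\mu)-2N(S)$ is nonnegative, and it is at least $t$ when $N(S)\le t/2$. Diagonalizing the covariance shows that this event has probability at least $c\min\{1,t\}^d$. By symmetry,
$$\mathbb EN(\mu+S)-\mathbb EN(S)\gtrsim t\min\{1,t\}^d .$$
For every $\theta\in(0,1)$, (5) therefore gives $\mathcal R\le\theta+C\theta^{-d}R$. Let $K\to\infty$ and then $\theta\to0$. ∎

The upper bounds in Theorem 1(2) and 1(3) follow from (1) by letting $K\to\infty$ and then $\eta\to0$.

### A.2 Tools for the lower bounds

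Each construction starts at $x^0=0$. Multiplying $f$ and $\xi$ by the same positive constant does not affect the arguments below. It therefore suffices to build problems whose values of $L,\Delta_0,\sigma,H$ are bounded by constants. We use the convex function $\psi(z)=\log(1+e^z)$, for which $0<\psi'<1$.

Two reductions handle the different norms. If all gradient estimates are multiples of one vector $e$ with $\|e\|_\star=1$, then $\langle e,x^k\rangle$ follows one-dimensional signSGD, whatever the norm. For Muon we use diagonal entries as coordinates. If $m$ is diagonal, then $|J(m)_{ii}|\le1$, and $J(m)_{ii}=\operatorname{sgn}m_{ii}$ whenever $m_{ii}\ne0$.

**Lemma 1 (Large steps).** *For every norm, $\mathcal R\gtrsim\min\{1,\eta\}$.*

*Proof.* Put $q=\min\{1,\eta\}$ and take $f(x)=\frac12(\langle e,x\rangle-q/2)^2$ without noise. Then $\langle e,x^k\rangle\in\eta\mathbb Z$, so the gradient norm is always at least $q/2$. ∎

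**Lemma 2 (A noisy coordinate descends slowly).** *Suppose that coordinate $i$ has standard normal sample noise, independent of $x$, and that $0\le\partial_if\le\epsilon$ everywhere. Then*
$$x_i^k\ge-2\epsilon\sqrt n\,\eta k+X_k,\qquad \mathbb EX_k=0,\qquad \mathbb EX_k^2\lesssim\lambda\eta k\log(en).$$

*Proof.* Let $U_j$ be the noise part of $m_i^j$. Then $x_i^k\ge-\eta\sum_{j=1}^k\operatorname{sgn}(\epsilon+U_j)$ almost surely. The $U_j$ are jointly Gaussian, with variances between $1/(2n)$ and $1$. Each sign thus has mean at most $2\epsilon\sqrt n$.

The correlation of $U_j$ and $U_{j+l}$ is at most $\min\{1,\sqrt{2n}\,\beta^l\}$. The correlation of functions of two jointly Gaussian variables is at most the absolute correlation of the variables (Gebelein's inequality). The same bound therefore holds for the covariance of the signs. Its sum over $l$ is $O(\alpha^{-1}\log(en))$. ∎

**Proof of (4).** Take $f(x)=\psi(\epsilon x_1)$ with $\epsilon^2=\min\{1,(\eta K\sqrt n)^{-1}\}$, and the noise of Lemma 2. For $k\le K$ we get $\epsilon x_1^k\ge-2+\epsilon X_k$. Since $\lambda\le1$, we have $\mathbb E(\epsilon X_k)^2\lesssim\log(en)/\sqrt n\lesssim1$. By Chebyshev's inequality, $\epsilon x_1^k\ge-C$ with probability at least $1/2$. On this event the gradient norm is at least $\epsilon\psi'(-C)$. ∎

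### A.3 A one-dimensional ratchet: proof of Theorem 1(2)

By Lemma 1 we may assume $\eta\le1$.

**Step 1: the problem.** Let $\theta>0$ be a small constant depending on $\beta_0$. Let $P$ be the least integer with $\beta^{P-2}\le\theta^3$, and put
$$\gamma=\theta^3\beta^P,\qquad \mu=\gamma\alpha/\sqrt b,\qquad f(x)=\psi(\mu\langle e,x\rangle).$$
Then $4\le P\lesssim1/\alpha$ and $\gamma\asymp1$. The sample noise is $a(\langle e,x\rangle/\eta)\,\zeta e$. The function $a$ is piecewise linear and $P$-periodic, with $a(1)=1$, $a(2)=\theta$, and $a=0$ at the other integers of a period.

Write $j_k=\langle e,x^k\rangle/\eta$ and $m^k=(\alpha/\sqrt b)\,p_ke$. With independent standard normals $Z_k$,
$$p_{k+1}=\beta p_k+\alpha\gamma_k+a(j_k)Z_k,\qquad j_{k+1}=j_k-\operatorname{sgn}p_{k+1},\qquad 0<\gamma_k\le\gamma .$$
Call $\{iP+1,iP+2\}$ *gate $i$*. Its left site is strong and its right site is weak. An *arrival* is a step into a gate from outside. Its direction is $\varsigma=+1$ if it comes from the left and $\varsigma=-1$ otherwise.

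**Step 2: most arrivals have small momentum.** Each time the iterate steps from the strong site to the weak one, it next leaves to the right with probability at least $\mathbb P(Z<-\gamma/\theta)\ge1/3$. Let $\Xi$ be the sum of the $|Z_k|$ during one visit to a gate. Its conditional second moment is then bounded by an absolute constant.

Between gates, a positive $p$ stays positive. The iterate therefore either crosses all $P-2$ quiet sites, or turns back and arrives with $0<p\le\gamma$. So there are infinitely many arrivals, and the momenta $p,p'$ at consecutive ones satisfy
$$|p'|\le\theta^3(|p|+\Xi+2).$$
The first arrival has $|p|\le\gamma$. Summing these inequalities shows that, among the first $I$ arrivals, the number with $|p|>\theta^2$ is at most
$$2\theta\sum_{l\le I}(\Xi_l+2). \tag{6}$$

**Step 3: a gate favors the right.** Consider an arrival with $|p|\le\theta^2$. With probability tending to one as $\theta\to0$, the next three normals have absolute values in $[\theta^{1/3},\theta^{-1/3}]$. On this event, for small $\theta$:

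- the first kick determines the sign of $p$;
- a strong kick overrides a preceding weak kick;
- a weak kick cannot override a preceding strong kick, because $\beta\ge\beta_0$.

The iterate leaves with $|p|\ge\theta^{4/3}/2$. It reaches the neighboring gate, since $\beta^P\theta^{4/3}/2>\gamma$.

An arrival from the left leaves to the right if its first kick is negative, which has probability $1/2+o(1)$. An arrival from the right leaves to the right unless its first two kicks are both positive, so it does so with probability $3/4+o(1)$.

For an arrival at gate $i$, put $\Phi=i-\varsigma/5$. When the neighboring gate is reached with direction $\varsigma'$, the increment of $\Phi$ is $\frac45\varsigma'+\frac15\varsigma$. Its mean is $1/5+o(1)$ for both values of $\varsigma$.

**Step 4: divergence.** Increments of $\Phi$ are always at most $2$ in absolute value. For small $\theta$, their conditional means are thus at least $\frac16-3\cdot\mathbf 1\{|p|>\theta^2\}$. By (6), after decreasing $\theta$ if necessary,
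$$\Phi_{I+1}\ge\Phi_1+I/8+\mathcal M_I,$$
where $\mathcal M$ is a martingale whose increments have bounded conditional variances. The martingale strong law gives $\Phi_I\to\infty$. Between arrivals the iterate stays within $P$ sites of the last gate, so $f(x^k)\to\infty$ almost surely.

The Hájek–Rényi inequality gives
$$\mathbb P(\exists I:\ \mathcal M_I\le-D-I/8)\le\sum_{I\ge1}\frac{C}{(D+I/8)^2}\le\frac12$$
for a large constant $D$. With probability at least $1/2$, we therefore have $\mu\langle e,x^k\rangle\ge-C\mu\eta P\ge-C'$ for all $k$. Hence $\mathcal R\gtrsim\mu\asymp\alpha/\sqrt b$. ∎

### A.4 A ratchet at the momentum scale: proof of (3) and Theorem 1(3)

Theorem 1(3) follows from (3) with $h=0$. If $\lambda>\sqrt n$, then $\eta>\alpha\sqrt n\ge n^{-1/2}$, and Lemma 1 proves (3). Assume from now on that $\lambda\le\sqrt n$.

The construction uses four coordinates. The first is a clock. The second records the sign of a pulse of noise. The third receives the same pulse, and receives a much stronger one if the first pointed downhill. It therefore climbs about three quarters of the time. The fourth descends slowly along a larger gradient, and the third pays for this descent.

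**Step 1: the problem.** Put
$$\ell=\lceil1/\alpha\rceil\ge2,\qquad u=\eta\ell\asymp\lambda,\qquad r=\beta^\ell\in[e^{-2/\beta_0},e^{-1}],\qquad a=\min\{1,\lambda^h\}.$$
Choose a large absolute constant $\Lambda$. Then choose a large multiple $M$ of $4$, depending only on $\Lambda$, such that
$$25\Lambda^2r^{M/4-8}\le1,\qquad \Lambda^4r^{M-7}\le\frac1{2\Lambda}. \tag{7}$$
Let $\chi$ be $M$-periodic, equal to $\sin\pi t$ on $[0,1]$ and to zero on $[1,M]$. Let $\vartheta(y)$ be $1$ for $y\le-1$, zero for $y\ge1$, and linear in between. Define
$$v^2=\frac{\alpha^2}b\sum_{j=0}^{\ell-1}\beta^{2(\ell-1-j)}\sin^2\frac{\pi j}\ell\asymp\frac1n,\qquad G=\frac{25\Lambda}{r^7},\qquad \nu=\min\Big\{u,\frac{av}G\Big\},\qquad \delta=\frac{avr^M}{4\Lambda}.$$
Put $\epsilon^2=\delta/(16\sqrt n)$ if $\lambda\le1$, and $\epsilon=0$ otherwise. In both cases
$$\delta+\epsilon\asymp n^{-1/2}\min\{1,\lambda^{h/2}\}. \tag{8}$$

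With $y=x_2/u$, the objective and the noise are
$$f(x)=\psi(-x_1)+\tfrac12\nu u\,y^2+\psi(\delta x_3+\epsilon x_4),$$
$$\xi_1=0,\qquad \xi_2=\frac{\nu G}v\,\chi\Big(\frac{x_1}u\Big)\zeta_1,\qquad \xi_3=a\Big[\chi\Big(\frac{x_1}u\Big)+\Lambda^3\chi\Big(\frac{x_1}u-7\Big)\vartheta(y)\Big]\zeta_1,\qquad \xi_4=\zeta_2 .$$
The function $f$ is convex and nonnegative, with bounded $L$ and $f(0)=2\log2$. The coefficients of $\xi_2,\xi_3$ are $O(a)$ and have Lipschitz constants $O(a/u)$. Between points at distance $t$ they change by $O(a\min\{1,t/u\})=O(t^h)$. So (N1) and (N2) hold with bounded $\sigma,H$.

**Step 2: the buffers.** Since $\partial_1f<0$ and $\xi_1=0$, we have $x_1^k=\eta k$. Period $i\ge0$ consists of the steps $x^{k-1}\to x^k$ with local time $t=k/\ell-iM\in(0,M]$. Its pulses occur during $(0,1]$ and $(7,8]$.

At time $t=1$, the first pulse has contributed $\nu GW_i$ to $m_2$ and $avW_i$ to $m_3$, where $W_i$ is standard normal. Write the contribution of the second pulse to $m_3$ at $t=8$ as $av\Lambda^3V_i$. Let $W_i'$ be the value that $V_i$ would take with $\vartheta\equiv1$. Then $W_i,W_i'$ are independent standard normals, independent of earlier periods. Given the earlier periods, $V_i$ is a martingale sum with second moment at most $1$.

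The buffers satisfy
$$m_2^k/\nu=\bar y^k+Gr^{t-1}\sum_{j\le i}r^{M(i-j)}W_j\qquad(1\le t\le M), \tag{9}$$
$$m_3^k\le\delta+avr^{t-1}\sum_{j\le i}r^{M(i-j)}\big(W_j+\Lambda^3r^{-7}V_j\big)\qquad(8\le t\le M). \tag{10}$$
Here $\bar y^k$ is the momentum average of $y^0,\dots,y^{k-1}$. Since $y$ moves at most $1/\ell$ per step, $|\bar y^k-y^{k-1}|\le1$.

**Step 3: the second coordinate resets.** Put $Q_i=\sum_{j\le i}2^{j-i}(|W_j|+|V_j|)$. Call period $i$ *calm* if $Q_i\le\Lambda$. Call it *ready* if $i=0$, or if period $i-1$ is calm and ends with $|y|\le3$.

In a calm period, (7) bounds the noise term in (9) by $1$ for $t\ge M/4$. During that time $y$ moves toward zero whenever $|y|>2$. Let $e_i$ be the value of $(|y|-3)_+$ at the end of period $i$, with $e_{-1}=0$. Then $e_i\le(e_{i-1}-M/2)_+$ in calm periods, and $e_i\le e_{i-1}+M$ always.

Suppose that $B$ of the first $I$ periods are not calm. At most $2B$ calm ones can end with $e_i>0$, so at most $3B$ of the first $I$ periods are not ready. Moreover,
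$$B\le\frac1\Lambda\sum_{i<I}Q_i\le\frac2\Lambda\sum_{i<I}(|W_i|+|V_i|). \tag{11}$$

**Step 4: the third coordinate climbs.** Consider the event
$$\mathcal E_i=\{W_i\le-1/\Lambda\}\ \cup\ \{1/\Lambda\le W_i\le\Lambda,\ W_i'\le-1/\Lambda\}.$$
Its probability tends to $3/4$ as $\Lambda\to\infty$. Suppose that it occurs in a ready period. By (7), the terms with $j<i$ contribute at most $1/(2\Lambda)$ in absolute value to each of the sums in (9) and (10).

For $1\le t\le8$, the noise term in (9) has the sign of $W_i$ and size at least $Gr^7/(2\Lambda)>12$, while $|\bar y^k|\le12$. Thus $y$ moves at unit speed in the direction $-\operatorname{sgn}W_i$, starting from $|y|\le4$ at $t=1$. Throughout the second pulse we get $\vartheta(y)=\mathbf 1\{W_i>0\}$, and so $V_i=W_i'\,\mathbf 1\{W_i>0\}$.

In both cases of $\mathcal E_i$, the sum in (10) is at most $-1/(2\Lambda)$. By the choice of $\delta$, we have $m_3^k<0$ for $8\le t\le M$. So $x_3$ rises by at least $(M-16)u$ in this period. In any period it falls by at most $Mu$.

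By Step 3 and (11), after $I$ periods
$$x_3\ge Mu\sum_{i<I}Y_i,\qquad Y_i=2\cdot\mathbf 1_{\mathcal E_i}-1-\frac{16}M-\frac{12}\Lambda(|W_i|+|V_i|).$$
For large $\Lambda$ and $M$, each $Y_i$ has conditional mean at least $1/4$ and bounded conditional second moment. Allowing for an incomplete period, for all $k$ we obtain
$$x_3^k\ge\tfrac14\eta k-C\lambda+X_k',\qquad \mathbb EX_k'=0,\qquad \mathbb E(X_k')^2\lesssim\lambda\eta k. \tag{12}$$

**Step 5: the gradient stays large.** Put $z_k=\delta x_3^k+\epsilon x_4^k$ and $\tau=\delta\eta k$. We have $2\epsilon^2\sqrt n\le\delta/8$, and $\lambda\delta\lesssim1$ because $\lambda\le\sqrt n$. Combining (12) with Lemma 2 for the fourth coordinate gives
$$z_k\ge\tau/8-C+X_k'',\qquad \mathbb E(X_k'')^2\lesssim\lambda\eta k\big(\delta^2+\epsilon^2\log(en)\big)\lesssim\tau .$$
The last inequality uses that $\epsilon\neq0$ only when $\lambda\le1$. By Chebyshev's inequality,
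$$\mathbb P(z_k\le-C-D)\lesssim\frac\tau{(D+\tau/8)^2}\lesssim\frac1D .$$
Choose the constant $D$ so that this probability is at most $1/2$ for every $k$. Since $\|\nabla f(x^k)\|_\star\ge(\delta+\epsilon)\psi'(z_k)$, the estimate (8) proves (3). ∎

### A.5 Tuning: proof of Theorem 3 and Corollary 1

Put $\lambda_*=(n^{3/2}/T)^{1/(1+h)}$. Since $n\le\sqrt T$, we have $\lambda_*\le T^{-1/8}$. Note that
$$\eta K=\frac{\lambda T}n,\qquad \varepsilon_h^2=\frac{\lambda_*^h}n=\frac{\sqrt n}{\lambda_*T}.$$

**Lower bound.** Inequalities (4) and (3) give, respectively,
$$\mathcal R\gtrsim\min\Big\{1,\ \varepsilon_h\sqrt{\lambda_*/\lambda}\Big\}\quad(\lambda\le\lambda_*),\qquad\quad \mathcal R\gtrsim\varepsilon_h\Big(\frac{\min\{1,\lambda\}}{\lambda_*}\Big)^{h/2}\quad(\lambda\ge\lambda_*).$$
Both are at least a constant times $\varepsilon_h$. For $h>0$ they also show that $\mathcal R\lesssim\varepsilon_h\log T$ forces $\lambda$ to lie within a polylogarithmic factor of $\lambda_*$.

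**Upper bound.** Take $\lambda=\min\{\lambda_*,\sqrt{n/T}\}$ and $\ell=\lceil\alpha^{-1}\log T\rceil$. Then $\beta^\ell\le1/T$. Also $\ell\le K$ for large $T$, because $K\ge\sqrt T/\alpha$. In (2),
$$R\lesssim\Big(\frac n{\lambda T}+\lambda+\frac{\lambda^h}{\sqrt n}\Big)\log T\lesssim\frac{n\log T}{\lambda T}=\sqrt n\,\bar\varepsilon^{\,2}\log T,\qquad \bar\varepsilon=\max\{\varepsilon_h,T^{-1/4}\}.$$
Since $\bar\varepsilon\le n^{-1/2}$, bound (2) gives $\mathcal R\lesssim\bar\varepsilon\log T$.

Finally, $\varepsilon_h\le T^{-1/4}$ is equivalent to $n\ge T^{(1-h)/(2-h)}$. If $\phi<(1-h)/(2-h)$, then $\varepsilon_h$ exceeds $T^{-1/4}$ by a power of $T$. This proves Corollary 1. ∎
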